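\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{M}}
\newcommand{\tQ}{\widetilde{\mathbb{Q}}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Sharp limits on radius and window for locality statistics in sparse time series of graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scan statistic looks for a change in a time series of graphs by inspecting the neighborhood of each vertex over a window of recent graphs. We determine what scans can detect, optimizing over all locality statistics. The setting is a stochastic block model of bounded average degree, in which a group of $n^\gamma$ vertices becomes active among groups that were active all along. For every fixed window we identify the critical $\gamma$ for scans of radius $o(\log n)$. Above it, radius $\log^* n+O(1)$ is necessary and sufficient. Statistics that follow a neighborhood into the past cancel the effect of the older groups with a bounded window. Statistics that compare separately computed neighborhood invariants need $(\sigma_*+o(1))\log n$ past graphs when there is one older, larger group of equal activity, and we identify $\sigma_*$. The lower bounds cover all scans if the new group has mean internal degree below one. Otherwise they cover the scans that disregard neighborhoods containing a cycle. The optimal scans are randomized and use the model parameters.
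\end{abstract}

\section{Introduction}
A common way to monitor a dynamic network is to compute a locality statistic on the $k$-neighborhood of every vertex, standardize it against the previous $\tau$ graphs, and raise an alarm when the maximum is large \cite{enron}. The past is needed because a network usually contains ``chatty'' groups whose high activity is normal. The analyst must therefore choose a radius, a window, and a way of consulting the past.

Wang, Tang, Park and Priebe \cite{wtpp} compared two ways of consulting the past. Their statistic $\Psi$ counts edges in a neighborhood that is recomputed in each graph. Their statistic $\Phi$ keeps the present neighborhood and counts its edges in earlier graphs. They studied block models with fixed edge probabilities, for $\tau=1$ and $k\le1$, and concluded that $\Phi$ dominates $\Psi$ when $k=1$. They left larger radii and windows open. Behind that comparison lie three questions that do not depend on a particular statistic. Which anomalies can a scan detect at all? How far must it look? How much history does it need?

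The closest earlier work concerns a single graph. Rukhin and Priebe \cite{rp} analyze the radius-one edge count in dense graphs. Verzelen and Arias-Castro \cite{vac} study the detection of one community in a sparse Erd\H{o}s--R\'enyi graph by subset searches, component sizes and tree counts, and \cite{bogerd} treats subset searches in inhomogeneous graphs. Massouli\'e, Stephan and Towsley \cite{mst} detect planted regular trees of height of order $\log\log n$. Montanari \cite{montanari} studies local algorithms for recovering a community, using the likelihood recursion on trees that we also use. Hajek, Wu and Xu \cite{hwx} show that $\log^*n+O(1)$ rounds of belief propagation recover a community when a signal-to-noise ratio exceeds $1/e$. Theirs is the nearest precedent for our radius. It describes typical vertices, whereas a scan is decided by neighborhoods of polynomially small probability. Sequential detection of a community against a homogeneous baseline is considered in \cite{mx}.

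We answer the three questions for the block model of \cite{wtpp}, scaled to have bounded average degree. We enlarge $\Phi$ and $\Psi$ to two classes, each consisting of all rules with the corresponding access to the past. The new group has $n^\gamma$ vertices.
\begin{enumerate}
\item For each fixed $\tau$ there is a critical exponent $\gamma^*_\tau$ for $\Phi$-type scans of radius $o(\log n)$, given by mixed moments of likelihood ratios on a branching process (Theorem~\ref{thm:phi}). Beyond a finite window, $\gamma^*_\tau$ is exactly what it would be without chatty groups (Proposition~\ref{prop:window}).
\item For $\gamma>\gamma_\tau^*$, radius $\log^*n+C$ suffices. Radius $\log^*n-C$ fails for every $\gamma<1$, however the past is used (Theorem~\ref{thm:radius}).
\item Against one larger chatty group of equal activity, $\Psi$-type scans need a window of $(\sigma_*+o(1))\log n$ graphs (Theorem~\ref{thm:psi}). The advantage of $\Phi$ over $\Psi$ thus separates the two classes as a whole.
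\end{enumerate}
The lower bounds apply to all scans when the new group has mean internal degree below one. In general they apply to scans that disregard neighborhoods with cycles. The limit theorems of \cite{wtpp} are not used.

Sections~\ref{sec:model} and~\ref{sec:change} describe the model and the testing problem, and \S~\ref{sec:stat} defines the scans. The results are stated in \S~\ref{sec:phi} and \S~\ref{sec:psi} and discussed in \S~\ref{sec:disc}. The proofs are in the Appendix.

\subsection{Notation}
The vertex set is $[n]$, and $[n_i]$ denotes a block of $n_i$ vertices. We write $N_k[v;G]$ for the set of vertices within distance $k$ of $v$ in $G$. The \emph{ball} $\Omega_k(v;G)$ is the subgraph that they induce, rooted at $v$. For a tree $T$, $|T|$ is its number of vertices and $T_w$ is the subtree formed by $w$ and its descendants. Put $\tow(0)=1$ and $\tow(j+1)=e^{\tow(j)}$, and let $\log^*n=\min\{j:\tow(j)\ge n\}$. Limits are taken as $n\to\infty$, and w.h.p.\ means with probability tending to one.

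\section{Random graph model}\label{sec:model}
Fix $B\ge2$ and $\lambda>0$, and fix $\gamma_i\in(0,1)$ and $\mu_i>0$ for $2\le i\le B$. The vertices are divided uniformly at random into blocks of sizes
\[
n_i=\lfloor n^{\gamma_i}\rfloor\quad(2\le i\le B),\qquad n_1=n-\sum_{i\ge2}n_i .
\]
The memberships are unobserved and constant in time. Given the memberships, all edges of all graphs are independent. A pair is joined with probability $p=\lambda/n$, unless both vertices lie in a block $i$ that is \emph{active} at that time, in which case the probability is $p+\mu_i/n_i$. Thus $\lambda$ is the background degree and $\mu_i$ is the mean internal degree of an active block. We set $\gamma_1=1$, $\mu_1=0$ and $\rho_i=\mu_i/\lambda$, and we abbreviate
\[
m=n_B,\qquad\gamma=\gamma_B,\qquad\mu=\mu_B,\qquad\rho=\rho_B .
\]

\section{Change-point detection problem and its local limit}\label{sec:change}
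The chatty blocks $2,\dots,B-1$ are active at all times. We test
\[
H_0:\ \text{block $B$ is never active}\qquad\text{against}\qquad H_A:\ \text{block $B$ is first active at time $t$},
\]
using the graphs up to $G_t$. This is the pair $(\mathbf P^0,\mathbf P^A)$ of \cite[\S~V]{wtpp}, with $h_i=p+\mu_i/n_i$ and $\delta=\mu/m$. The \emph{size} and \emph{power} of a test are its rejection probabilities under $H_0$ and $H_A$. A sequence of tests is \emph{consistent} if these tend to $0$ and $1$.

Give the edges of $G_{t-s}$ the color $s$, for $0\le s\le\tau$, and let $\mathbf G$ be the resulting colored multigraph. Parallel edges count as a cycle. The active colors of block $i$ under $H_A$ are $\mathcal C_i=\{0,\dots,\tau\}$ for $i<B$, and $\mathcal C_B=\{0\}$.

Locally, $\mathbf G$ resembles the following branching process. A vertex of type $i$ has $\mathrm{Poisson}(\lambda)$ children of type $1$ in each color. It also has $\mathrm{Poisson}(\mu_i)$ children of type $i$ in each color of $\mathcal C_i$. All these numbers are independent. Let $\Q_i$ and $\E_i$ denote law and expectation when the root has type $i$. The \emph{shape} of the tree retains the colors and forgets the types.

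Let $L_j^{(i)}$ be the likelihood ratio of $\Q_i$ to $\Q_1$ for the shape cut at height $j$. The subtrees attached to the root in an active color form a Poisson process of intensity $\lambda\Q_1+\mu_i\Q_i$. Hence $L_0^{(i)}=1$ and
\begin{equation}\label{eq:rec}
L^{(i)}_{j+1}(T)=e^{-|\mathcal C_i|\mu_i}\prod_{w}\bigl(1+\rho_iL_j^{(i)}(T_w)\bigr),
\end{equation}
where $w$ runs over the children of the root whose color is in $\mathcal C_i$. Note that $L^{(1)}_j=1$. By induction, $L^{(i)}_j$ has finite moments of all orders under $\Q_1$, and
\begin{equation}\label{eq:bounds}
e^{-|\mathcal C_i|\mu_i}\le L^{(i)}_j(T)\le(1+\rho_i)^{|T|-1}.
\end{equation}
We write $L_j=L_j^{(B)}$. It involves only edges of color $0$.

\section{Locality statistics for change-point detection}\label{sec:stat}
\subsection{Two classes of locality statistics}
A \emph{scan} computes a number $\phi_v\in[0,1]$ for each vertex $v$. It \emph{flags} the vertices independently with these probabilities, and rejects $H_0$ if some vertex is flagged. The test $\max_vJ(v)>x$ is the case $\phi_v=\one\{J(v)>x\}$. The rule may depend on $n$ and on the model parameters. A scan with radius $k$ and window $\tau$ is
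\begin{itemize}
\item of \emph{$\Phi$-type} if $\phi_v$ is a function, the same for all $v$, of the isomorphism class of the colored ball $\Omega_k(v;\mathbf G)$;
\item of \emph{$\Psi$-type} if $\phi_v$ is a function, the same for all $v$, of the sequence of isomorphism classes of $\Omega_k(v;G_{t-s})$, $0\le s\le\tau$.
\end{itemize}
A $\Psi$-type scan may compute any invariants of the neighborhoods of $v$ and standardize them in any way, but it identifies only $v$ across time. A $\Phi$-type scan can also ask how the present neighbors of $v$ behaved earlier. The statistics $S_{\tau,0,k}(t;\Psi)$ and $S_{\tau,0,k}(t;\Phi)$ of \cite{wtpp} give scans of the respective types. Their degree statistics, labeled $k=0$ there, have radius one here.

\subsection{Scans with unrestricted history}
For the lower bound on the radius we allow more. In a scan with \emph{unrestricted history}, $\phi_v$ is any function of the labeled ball $\Omega_k(v;G_t)$ and of all graphs before time $t$. This covers $S_{\tau,\ell,k}(t;\Psi)$ and $S_{\tau,\ell,k}(t;\Phi)$ for all $\tau$ and $\ell$, because temporal normalization only makes the threshold depend on the past.

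A scan is \emph{acyclic} if $\phi_v=0$ whenever a ball named in its definition contains a cycle.

\section{Power of $\Phi$-type scans}\label{sec:phi}
To be useful, a neighborhood must be better explained by block $B$ than by each of the other blocks. This leads us to define, for $b\in[0,\infty)^{B-1}$ and $|b|=\sum_ib_i$,
\[
Z_j(b)=\E_B\prod_{i<B}\Bigl(\frac{L_j}{L_j^{(i)}}\Bigr)^{b_i},\qquad
\mathcal R_\tau=\{b:\sup_jZ_j(b)<\infty\},\qquad
\gamma^*_\tau=\sup_{b\in\mathcal R_\tau}\frac{\sum_{i<B}b_i\gamma_i}{1+|b|}.
\]
The number $\gamma_\tau^*$ does not depend on $\gamma$.

\begin{theorem}\label{thm:phi}
Fix $\tau\ge0$.
\begin{enumerate}
\item[(a)] If $\gamma>\gamma^*_\tau$, there is a consistent acyclic $\Phi$-type scan with window $\tau$ and radius at most $\log^*n+O(1)$. It flags only balls with $O(\log n)$ vertices.
\item[(b)] If $\gamma<\gamma^*_\tau$, consider any $\Phi$-type scan with window $\tau$, radius $o(\log n)$ and size tending to $0$. If $\mu<1$, or if the scan is acyclic, its power tends to $0$.
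\end{enumerate}
\end{theorem}

Without chatty blocks, that is, for $B=2$, the exponent does not depend on $\tau$. Since $\E_BL_j^b=\E_1L_j^{1+b}$, it equals
\[
\gamma_c=1-1/\theta_c,\qquad\text{where}\quad\theta_c=\sup\{\theta\ge1:\sup_j\E_1L_j^\theta<\infty\}.
\]

\begin{proposition}\label{prop:window}
\begin{enumerate}
\item[(a)] We have $\gamma_c<1$. Moreover, $\gamma_c<1/2$ if and only if $e\mu^2>\lambda$, and $\gamma_c\to0$ as $\lambda\to0$ with $\mu$ fixed.
\item[(b)] We have $\gamma^*_\tau\ge\gamma_c$. There is a finite $\tau_0$, not depending on $\gamma$, such that $\gamma^*_\tau=\gamma_c$ for all $\tau\ge\tau_0$.
\item[(c)] If $B\ge3$ and $\mu_2=\mu<1$, then $\gamma^*_\tau\ge\gamma_2I/(I+\tau\mu)$, where $I=\mu-1-\log\mu$.
\end{enumerate}
\end{proposition}

By (b), the chatty groups cost nothing once the window reaches a fixed length. By (a) and (c), that length can be arbitrarily large.

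For $B=2$ we can compare with global tests. The total edge count needs $m\gg\sqrt n$ \cite{vac}, and acyclic scans improve on this exponent exactly when $e\mu^2>\lambda$. This is the $1/e$ threshold of \cite{vac,montanari,hwx}. Locality can also be expensive. If $\mu>1$ and $\lambda\ge e\mu^2$, acyclic scans of radius $o(\log n)$ fail for every $\gamma<1/2$, whereas the subset search of \cite{vac} is consistent for every $\gamma>0$.

The radius in Theorem~\ref{thm:phi} is optimal up to an additive constant.

\begin{theorem}\label{thm:radius}
Consider a scan whose size tends to $0$, and which either has unrestricted history or is of $\Phi$-type with a fixed window.
\begin{enumerate}
\item[(a)] There is a constant $C$, depending only on the model parameters and on the fixed window if there is one, with the following property. If the radius is at most $\log^*n-C$, and if $\mu<1$ or the scan is acyclic, then the power tends to $0$.
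\item[(b)] If the radius is bounded, then the scan is not consistent, whatever the value of $\mu$.
\end{enumerate}
\end{theorem}

In particular, no test that rejects for large $S_{\tau,\ell,k}(t;\Psi)$ or $S_{\tau,\ell,k}(t;\Phi)$ with fixed $k$ is consistent in this model, for any $\tau$ and $\ell$. The condition in (a) cannot simply be dropped. If $B=2$ and $\lambda<1<\mu$, a scan for cycles of slowly growing length is consistent.

The scale $\log^*n$ arises as follows. By \eqref{eq:bounds}, a ball needs order $\log n$ vertices before its likelihood ratio can offset the number of vertices scanned. A sparse random graph first contains balls of that size at radius $\log^*n+O(1)$.

\section{Power of $\Psi$-type scans}\label{sec:psi}
We now take $B=3$ and $\mu_2=\mu$, with $\gamma_c<\gamma<\gamma_2$. The new group could be found by a scan if it were alone, but a larger group already behaves in the same way. Define
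\[
g=\frac{\gamma-\gamma_c}{1-\gamma_c},\qquad
\Lambda(b)=\sup_j\log\E_1L_j^{-b},\qquad
\sigma_*=\sup_{b>0}\frac{b(\gamma_2-\gamma)-g}{\Lambda(b)} .
\]
By \eqref{eq:bounds}, $\Lambda(b)\le b\mu$. Jensen's inequality at $j=1$ gives $\Lambda(b)\ge b(\mu-\lambda\log(1+\rho))$. Therefore
\begin{equation}\label{eq:sigma}
0<\frac{\gamma_2-\gamma}{\mu}\le\sigma_*\le\frac{\gamma_2-\gamma}{\mu-\lambda\log(1+\rho)}<\infty .
\end{equation}

\begin{theorem}\label{thm:psi}
Let $B=3$, $\mu_2=\mu$ and $\gamma_c<\gamma<\gamma_2$, and let $\tau=\lfloor\sigma\log n\rfloor$.
\begin{enumerate}
\item[(a)] If $\sigma>\sigma_*$, there is a consistent acyclic $\Psi$-type scan with window $\tau$ and radius at most $\log^*n+O(1)$.
\item[(b)] If $0<\sigma<\sigma_*$, consider any $\Psi$-type scan with window at most $\tau$, radius $o(\log n)$ and size tending to $0$. If $\mu<1$, or if the scan is acyclic, its power tends to $0$.
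\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:phi}(a) and Proposition~\ref{prop:window}(b), this gives the following.

\begin{corollary}
In the setting of Theorem~\ref{thm:psi}, let $\mu<1$ and $\sigma<\sigma_*$. For any window between $\tau_0$ and $\sigma\log n$, some $\Phi$-type scan of radius $\log^*n+O(1)$ is consistent. For the same window, every $\Psi$-type scan of radius $o(\log n)$ and vanishing size has vanishing power.
\end{corollary}

\section{Conclusion \& Discussion}\label{sec:disc}
In this sparse model the evidence for a change is spread over order $\log n$ vertices of one neighborhood. A $\Phi$-type scan checks the history of all of them, so each past graph supplies order $\log n$ units of information. A $\Psi$-type scan checks the history of the center only, and must compensate with order $\log n$ graphs. This quantifies the benefit of storing past graphs, whose cost is discussed in \cite{wtpp}.

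The results are asymptotic, and the additive constants in the radius may exceed $\log^*n$ at practical sizes. We have not addressed the following.
\begin{enumerate}
\item The critical cases $\gamma=\gamma^*_\tau$ and $\sigma=\sigma_*$, and the exact gain from cycles when $\mu\ge1$.
\item Scans that attain the thresholds without knowing the parameters.
\item Tests that combine locality statistics other than by a maximum. Temporal normalization ($\ell>0$) is covered only by Theorem~\ref{thm:radius}.
\end{enumerate}

\appendix[Proofs of the stated results]
Throughout, $1\le k=o(\log n)$, and $c,C$ denote positive constants that may change from line to line.

We build each graph as a union of independent Erd\H{o}s--R\'enyi graphs. One is a \emph{background} graph on $[n]$ with edge probability $p$. Each active block $i$ contributes an \emph{extra} graph on $[n_i]$ with edge probability $q_i=\mu_i/(n_i(1-p))$. Let $W$ be the edge set of the extra graph on block $B$ at time $t$. Omitting $W$ turns a sample from $H_A$ into a sample from $H_0$. We use this coupling, and generate the flags in both samples from the same uniform variables.

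Put $V'=[n_1]\cup[n_B]$ and $n'=|V'|$. We always condition on the chatty blocks. The null sample is then independent of $([n_B],W)$. For $\Phi$-type and $\Psi$-type scans, size and power do not depend on the memberships, so we may fix these when convenient.

\subsection{Neighborhood sizes, flags and cycles}
In the next two lemmas the memberships are fixed and either hypothesis may hold. A \emph{layer} is one of the graphs $G_{t-s}$, or the multigraph $\mathbf G$ for a fixed $\tau$.

\begin{lemma}\label{lem:size}
In a layer $G$, let $R_k(v)$ be one plus the number of edges with an endpoint in $N_k[v;G]$.
\begin{enumerate}
\item[(a)] There is $M=n^{o(1)}$, with $M\ge\log^2n$, such that $\Pr(\max_vR_k(v)>M)\le n^{-\omega(1)}$.
\item[(b)] For every $\zeta>0$ there is $C$ such that $\max_vR_k(v)\le\zeta\log n$ w.h.p.\ if $k\le\log^*n-C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Expected degrees are bounded. By breadth-first exploration, $R_k(v)$ is therefore stochastically dominated by the total size of generations $0,\dots,k+1$ of a $\mathrm{Poisson}(D)$ branching process, for some constant $D$. So $\E e^{uR_k(v)}\le e^{a_{k+1}}$, where $a_0=u$ and $a_{j+1}=u+D(e^{a_j}-1)$.

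For (a), take $u=(2D+1)^{-k-1}$. Then $a_j\le u(2D+1)^j\le1$ for $j\le k+1$, and Markov's inequality gives the claim with $M=u^{-1}\log^2n$.

For (b), take $u=2/\zeta$. Since $u+De^{x/2}\le e^x/2$ for large $x$, there is an integer $C'$ with $a_j\le\tow(j+C')/2$ for all $j$. If $k\le\log^*n-C'-3$, then $a_{k+1}\le\frac12\log n$. Hence $\Pr(R_k(v)>\zeta\log n)\le n^{-3/2}$.
\end{proof}

\begin{lemma}\label{lem:var}
Let each $\phi_v\in[0,1]$ be a function of the labeled $k$-balls of $v$ in $O(\log n)$ independent layers, and let $X=\sum_v\phi_v$. If $\E X\ge n^c$, then w.h.p.\ some vertex is flagged. If the probability of a flag is at most $1/2$, then $\E X\le n^{o(1)}$, uniformly over such rules.
\end{lemma}
\begin{proof}
Let $X^e$ be the value of $X$ after the potential edge $e$ is resampled. The Efron--Stein inequality \cite{blm} gives $\operatorname{Var}X\le\sum_e\E(X-X^e)_+^2$. Let $U_e$ be the set of vertices whose ball, in the layer of $e$, contains an endpoint of $e$. Only these vertices are affected by resampling.

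Suppose that $R_k\le M$ in all layers. Then $|U_e|\le2M$, so
\[
(X-X^e)_+^2\le2M\,\one\{e\text{ changes}\}\sum_{v\in U_e}\phi_v .
\]
Given the graphs, the expected number of changing $e$ with $v\in U_e$ is at most $CM$ in each layer. Lemma~\ref{lem:size}(a) now gives $\operatorname{Var}X\le CM^2(\log n)\E X+1$. The conditional probability of a flag is at least $1-e^{-X}$, so both claims follow from Chebyshev's inequality.
\end{proof}

\begin{lemma}\label{lem:cycle}
Under $H_A$, pool $G_t$ with a bounded number of earlier graphs. With probability $1-n^{\gamma-1+o(1)}$ or more, every cycle of length at most $2k+1$ within distance $2k$ of block $B$ is a cycle of $W$.
\end{lemma}
\begin{proof}
Take an offending cycle together with a shortest path to it from block $B$. This graph has at most $4k+1$ vertices. Orient the path toward the cycle and the cycle cyclically, so that each vertex has one outgoing edge. There are at most $C^k$ ways to specify the form of this graph, the blocks of its vertices, the colors of its edges, and which edges are extra.

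For a given specification, the expected number of copies is at most the product, over its vertices, of the block size times the probability of the outgoing edge. Every factor is bounded. Follow the outgoing edges from the initial vertex in block $B$. The first edge not in $W$ is a background edge leaving a vertex of block $B$, and its factor is $mp$. The total expectation is thus at most $C^km/n$.
\end{proof}

A $k$-ball that is not a tree contains a cycle of length at most $2k+1$. So, on the event of Lemma~\ref{lem:cycle}, a ball that meets block $B$ is either a tree or contains such a cycle of $W$.

\begin{lemma}\label{lem:forest}
Let $\mu<1$, and let $\mathcal A$ be the rejection event of any test. If $\Pr_A(\mathcal A,\ W\text{ is a forest})\to0$, then $\Pr_A(\mathcal A)\to0$.
\end{lemma}
\begin{proof}
Write $W=F\cup U$, where $F$ is the union of the tree components. Since $mq_B\to\mu<1$, w.h.p.\ every component of $U$ is unicyclic, and the number of vertices of $U$ is bounded in probability \cite{er}. It therefore suffices to show that $\Pr_A(\mathcal A,U\cong u)\to0$ for each fixed graph $u$ with unicyclic components. Let $u$ have $a$ vertices, and hence $a$ edges.

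Block $B$ is a uniform subset of $V'$. So for every forest $f$ and large $n$,
\[
\Pr(F=f,\ U\cong u)\le (n')^a\Bigl(\frac m{n'}\Bigr)^a\Bigl(\frac{q_B}{1-q_B}\Bigr)^a\Pr(W=f)\le\Pr(W=f).
\]
Given the event on the left, $U$ is a uniform copy of $u$ on the vertices of $V'$ not used by $f$. Adding this copy to the null graph at time $t$ multiplies the null law by $N_u/\E N_u$, where $N_u$ counts the copies of $u$ on those vertices. Classifying pairs of copies by their intersection $J$ gives
\[
\frac{\E N_u^2}{(\E N_u)^2}\le C\sum_{J\subseteq u}n^{-|V(J)|}p^{-|E(J)|}\le C,
\]
because $|E(J)|\le|V(J)|$. By Cauchy--Schwarz, $\Pr_A(\mathcal A\mid F=f,U\cong u)\le C\Pr_A(\mathcal A\mid W=f)^{1/2}$. Summing over $f$ and using Cauchy--Schwarz again, we get $\Pr_A(\mathcal A,U\cong u)\le C\Pr_A(\mathcal A,\ W\text{ is a forest})^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
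For a scan with unrestricted history, condition on the past and use the layer $G_t$. The conditional size is w.h.p.\ at most $1/2$. For a $\Phi$-type scan, use the layer $\mathbf G$. In both cases Lemma~\ref{lem:var} gives
\begin{equation}\label{eq:nullsum}
\sum_v\sum_\omega\phi_v(\omega)\Pr\nolimits_0(\Omega_k(v)=\omega)\le n^{o(1)},
\end{equation}
where $\omega$ runs over labeled balls.

Let $A$ be a nonempty forest of time-$t$ edges of $\omega$ inside $V'$. It has at least $|A|+1$ vertices, so
\[
\Pr(A\subseteq W)\le(m/n')^{|A|+1}q_B^{|A|}\le(m/n')(2\rho p)^{|A|}.
\]
The event $\Omega_k(v)=\omega$ says that the edges of $\omega$ are present and that certain other edges are absent. Suppose it occurs under $H_A$ with $W\cap E(\omega)=A$. Then the null sample meets all these requirements, except possibly the presence of $A$. Hence
\[
\Pr\nolimits_A(\Omega_k(v)=\omega,\ W\cap E(\omega)=A)\le(m/n')(2\rho)^{|A|}\Pr\nolimits_0(\Omega_k(v)=\omega).
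\]
Choose $\zeta$ with $\zeta\log(1+2\rho)=(1-\gamma)/2$. Sum over $A$, and over those $\omega$ with at most $\zeta\log n$ edges. By \eqref{eq:nullsum}, the expected number of flagged balls of this size that meet $W$ in a nonempty forest is at most $n^{-(1-\gamma)/2+o(1)}$.

By Lemma~\ref{lem:size}(b), w.h.p.\ there are no larger balls. A flagged ball with no edge of $W$ is also flagged in the null sample. So, outside an event of probability $o(1)$, every flagged ball contains a cycle of $W$. This proves (a) for acyclic scans, and Lemma~\ref{lem:forest} gives (a) for $\mu<1$.

By Lemma~\ref{lem:cycle}, rejection also requires, outside an event of probability $o(1)$, a cycle of $W$ of length at most $2k+1$. For fixed $k$ the number of such cycles has a Poisson limit with finite mean \cite{er}. This proves (b).
\end{proof}

\subsection{Approximation by trees}
We must control events of polynomially small probability, so we cannot ignore background edges that lead into small blocks. Put $\epsilon_1=1$ and $\epsilon_i=n_i/n$ for $i\ge2$. The set of types is $I_A=\{1,\dots,B\}$ under $H_A$. Under $H_0$ it is $I_0=\{1,\dots,B-1\}$, and block $B$ counts as type $1$.

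For $H\in\{0,A\}$, define a branching process $\tQ^H_i$ with root of type $i$ as follows. Every vertex has $\mathrm{Poisson}(\lambda\epsilon_l)$ \emph{outside} children of type $l$, for each $l\in I_H$ and each color. A vertex of type $l$ also has $\mathrm{Poisson}(\mu_l)$ \emph{inside} children of its own type in each color of $\mathcal C_l$.

Deleting the outside children of types $l\ge2$, with their descendants, leaves a tree of law $\Q_i$. The deleted subtrees are attached at rates that do not depend on the type of the parent. So, as laws of shapes cut at any given height,
\begin{equation}\label{eq:kernel}
\tQ_i^H=\Q_i\mathsf K^H
\end{equation}
for a Markov kernel $\mathsf K^H$ that does not depend on $i$.

\begin{lemma}\label{lem:tree}
Fix $\tau$, and cut all trees at height $k$. The following hold uniformly over trees with $|T|\le M$.
\begin{enumerate}
\item[(a)] If $v$ has type $i$, then $\Pr_H(\Omega_k(v;\mathbf G)\cong T)=(1+O(n^{-c}))\tQ_i^H(T)$. This holds both for trees with types and for shapes.
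\item[(b)] There is $\zeta_0>0$ such that $\tQ_i^H(T)=(1+O(n^{-c}))\Q_i(T)$ for every shape $T$ with $|T_w|\le\zeta_0\log n$ at all non-root vertices $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For a tree with types,
\[
\tQ^H_i(T)=\frac1{|\mathrm{Aut}\,T|}\prod_{w\ne\text{root}}a(w)\prod_{u:\ \mathrm{depth}(u)<k}e^{-d(u)} .
\]
Here $a(w)$ is the mean number of children, of the type and color of $w$, born to its parent, and $d(u)$ is the mean number of children of $u$. In the graph, we count the labelings of $T$ and multiply by the probability that its edges are present and the forbidden edges are absent. This gives the same expression, with relative error $O(M^2/\min_ln_l+M\max_{l\ge2}\epsilon_l)$. Summing over types gives the claim for shapes.

(b) The kernel $\mathsf K^H$ leaves $T$ unchanged with probability $1-O(n^{-c})$, which gives the lower bound. For the upper bound, let $\widetilde L^{(i)}=d\tQ^H_i/d\Q_1$, suppressing the heights. As in \eqref{eq:rec},
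\[
\widetilde L^{(i)}(T)\le e^{-|\mathcal C_i|\mu_i}\prod_w\Bigl(\sum_{l\in I_H}\epsilon_l\widetilde L^{(l)}(T_w)+\one\{\text{color}(w)\in\mathcal C_i\}\,\rho_i\widetilde L^{(i)}(T_w)\Bigr),
\]
where $w$ runs over all children of the root. For small $\zeta_0$, \eqref{eq:bounds} gives $\sum_{l\ge2}\epsilon_lL^{(l)}(T_w)\le n^{-c}$ at every non-root $w$. Induction from the leaves then gives $\widetilde L^{(i)}(T_u)\le(1+n^{-c})^{|T_u|-1}L^{(i)}(T_u)$ for all $u$ and $i$.
\end{proof}

\subsection{The boundary for $\Phi$-type scans}
The next lemma constructs the neighborhoods to be flagged. We first find, by a tilting argument in the spirit of \cite{hoeffding}, trees of bounded height that favor block $B$ by a large margin. We then join order $\log n$ of them by a very shallow skeleton, at a cost per tree that does not depend on the margin.

\begin{lemma}\label{lem:witness}
Fix $\tau$, $\gamma'>\gamma^*_\tau$ and $\alpha>0$. There are $k\le\log^*n+O(1)$, tending to infinity, and a set $\mathcal E$ of shapes cut at height $k$ such that
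\begin{enumerate}
\item[(a)] $\Q_B(\mathcal E)\ge n^{-\alpha\gamma'-o(1)}$;
\item[(b)] $\Q_i(\mathcal E)\le n^{-\alpha(\gamma_i-\gamma')+o(1)}\Q_B(\mathcal E)$ for all $i<B$;
\item[(c)] every $T\in\mathcal E$ has $O(\log n)$ vertices and satisfies the condition of Lemma~\ref{lem:tree}(b).
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: trees of bounded height.} Put $y_i=(\gamma_i-\gamma')/\gamma'$. For a law $R$ on shapes cut at height $j$, with $\KL(R\|\Q_B)<\infty$, put $x_i(R)=\E_R\log(L_j/L_j^{(i)})$. This is finite, because the logarithm has all exponential moments under $\Q_B$. We claim that for every $C_1$ there are $j$, $R$ and $a\ge\KL(R\|\Q_B)$ such that
\begin{equation}\label{eq:margin}
x_i(R)-y_ia>C_1\qquad\text{for all }i<B .
\end{equation}

Let $\mathcal K_j$ be the set of vectors bounded above, coordinatewise, by some $x(R)-ay$ with $R$ of height $j$ and $a\ge\KL(R\|\Q_B)$. It is convex. If we extend $R$ by one generation using the conditional law under $\Q_B$, the divergence is unchanged and each $x_i$ increases by a conditional divergence. So $\mathcal K_j\subseteq\mathcal K_{j+1}$, and $\bigcup_j\mathcal K_j$ is convex.

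If the claim fails, this union can be separated from the open orthant $\{z:\min_iz_i>C_1\}$. There is then a nonzero $w\ge0$ with
\[
\langle w,x(R)\rangle-a\langle w,y\rangle\le C
\]
for all admissible $j,R,a$. Letting $a\to\infty$ shows that $\langle w,y\rangle\ge0$. We use the Gibbs variational formula
\[
\log Z_j(b)=\sup_R\{\langle b,x(R)\rangle-\KL(R\|\Q_B)\}.
\]
If $\langle w,y\rangle>0$, it shows that $b=w/\langle w,y\rangle$ lies in $\mathcal R_\tau$, and this $b$ has $\sum_ib_i\gamma_i=\gamma'(1+|b|)$. If $\langle w,y\rangle=0$, it shows that $sw\in\mathcal R_\tau$ for all $s>0$, while $\sum_iw_i\gamma_i=\gamma'|w|$. Either way $\gamma^*_\tau\ge\gamma'$, a contradiction. This proves the claim. By truncating $R$ and adjusting $a$ slightly, we may assume that $R$ has finite support.

\emph{Step 2: the skeleton.} Given a large integer $N$, let $d$ be least with $\tow(d)^2\ge N$, so that $d\le\log^*N$. Set $z_l=\lceil N/\tow(d-l)^2\rceil$ for $0\le l\le d$. Then $z_0=1$ and $z_d=N$. For $l\ge1$ we have
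\[
z_l\le\frac{2N}{\tow(d-l)^2},\qquad\log\frac{z_l}{z_{l-1}}\le\log\frac N{z_{l-1}}\le2\tow(d-l).
\]
Since $\sum_l1/\tow(l)<\infty$, both $\sum_lz_l$ and $\sum_lz_l\log(z_l/z_{l-1})$ are $O(N)$. Also,
\[
\Pr(\mathrm{Poisson}(\mu z)=z')\ge e^{-\mu z}(\mu z/z')^{z'} .
\]
Hence, with $\Q_B$-probability at least $e^{-CN}$, generations $0,\dots,d$ have sizes $z_0,\dots,z_d$ and consist entirely of vertices of type $B$.

\emph{Step 3: assembly.} Let $R_N\to R$ be empirical distributions of $N$ points in the support of $R$. Call a shape a \emph{branch} if
\begin{itemize}
\item its generations $0,\dots,d$ have sizes $z_0,\dots,z_d$ and are joined by edges of color $0$, and
\item the $N$ subtrees rooted in generation $d$, cut at height $j$, have empirical distribution $R_N$.
\end{itemize}
For a constant $\Delta$, let $\mathcal E$ consist of the shapes whose root has exactly $\Delta$ children, each of color $0$ and each the root of a branch. Here $k=1+d+j$.

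The probability that $N$ independent $\Q_B$-trees have empirical distribution $R_N$ is $\exp(-N\KL(R\|\Q_B)-o(N))$ \cite[\S~2.1]{dz}. Next, for $i\ge2$, the difference $\log(1+\rho_iz)-\log z$ is bounded on $z\ge e^{-|\mathcal C_i|\mu_i}$. So by \eqref{eq:rec}, on $\mathcal E$, $\log L_k^{(i)}$ differs by at most $C\Delta N$ from the sum of $\log L_j^{(i)}$ over the $\Delta N$ subtrees. Together with Step 2, this gives, for large $N$,
\[
\Q_B(\mathcal E)\ge e^{-\Delta N(a+C_0)},\qquad\log\frac{L_k}{L_k^{(i)}}\ge\Delta N(x_i(R)-C_0)\quad\text{on }\mathcal E .
\]
The constant $C_0>0$ depends only on $\lambda$, $\tau$ and the $\mu_i$. In particular it does not depend on $j$, $R$ or $\Delta$.

Apply \eqref{eq:margin} with $C_1=C_0(1+\max_i|y_i|)$, so that $x_i(R)-C_0\ge y_i(a+C_0)$. The choice
\[
N=\Bigl\lceil\frac{\alpha\gamma'\log n}{\Delta(a+C_0)}\Bigr\rceil
\]
gives (a) and (b). A branch has at most $C_2N$ vertices, where $C_2$ does not depend on $\Delta$. Taking $\Delta$ large gives (c).
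\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phi}(a)]
Choose $\gamma'\in(\gamma^*_\tau,\gamma)$, and put $\eta=(\gamma-\gamma')/2$. Take $\mathcal E$ from Lemma~\ref{lem:witness} with $\alpha=1$. Flag each ball in $\mathcal E$ with probability $\pi=n^\eta/(m\Q_B(\mathcal E))$, which is at most $1$ for large $n$. By Lemma~\ref{lem:tree}, the expected number of flags under $H_0$ is at most
\[
(1+o(1))\,\pi\sum_{i<B}n^{\gamma_i}\Q_i(\mathcal E)\le\pi\,n^{\gamma'+o(1)}\Q_B(\mathcal E)=n^{-\eta+o(1)} .
\]
Under $H_A$ it is at least $(1-o(1))n^\eta$. Lemma~\ref{lem:var} shows that the power tends to $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phi}(b)]
Choose $b\in\mathcal R_\tau$ and $\eta>0$ with $\gamma+\sum_ib_i(\gamma-\gamma_i+\eta)<-\eta$. At height $j$, let $\nu_j$ be the restriction of the measure $m\Q_B$ to the shapes on which $mL_j>n^{1-\eta}\epsilon_iL^{(i)}_j$ for every $i<B$. By Markov's inequality, its mass is at most
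\[
mZ_j(b)\prod_{i<B}\Bigl(\frac m{n^{1-\eta}\epsilon_i}\Bigr)^{b_i}=O(n^{-\eta}),
\]
uniformly in $j$. By construction, $m\Q_B\le n^{1-\eta}\sum_{i<B}\epsilon_i\Q_i+\nu_j$. Applying \eqref{eq:kernel}, we obtain, for shapes cut at any height $j$,
\begin{equation}\label{eq:dom}
m\tQ^A_B\le n^{1-\eta}\sum_{i<B}\epsilon_i\tQ^A_i+\nu_j\mathsf K^A .
\end{equation}

Block $B$ may enter a ball away from its center, and more than once. To handle this, call the root and all outside children \emph{founders}, and let $\chi_i(T)$ be the number of founders of type $i$. A tree that contains a vertex of type $B$ has $\chi_B\ge1$. Let $\NN^H=\sum_{i\in I_H}\epsilon_i\tQ_i^H$, with trees cut at height $k$. Let $\phi$ be the rule of the scan, and put $f(T)=\phi(T)\one\{|T|\le M\}$. Define
\[
Y_0=n\int f\,d\NN^0,\qquad Y=n\int\chi_Bf\,d\NN^A .
\]
Lemmas~\ref{lem:var} and~\ref{lem:tree}(a) give $Y_0\le n^{o(1)}$. For $i<B$, deleting the founders of type $B$ with their descendants turns $\tQ^A_i$ into $\tQ_i^0$. Splitting according to whether $\chi_B=0$, we get
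\begin{equation}\label{eq:split}
n\int f\,d\NN^A\le Y_0+Y .
\end{equation}

Mecke's formula \cite{lp} states that $\E\sum_{x\in\xi}h(x,\xi)=\int\E h(x,\xi+\delta_x)\,\iota(dx)$ for a Poisson process $\xi$ of intensity $\iota$ and any $h\ge0$. Apply it to the outside children of each vertex, together with their subtrees. This gives
\begin{equation}\label{eq:mecke}
\int\chi_if\,d\NN^A=\int\kappa(d\mathfrak c)\int f(\mathfrak c\circ T')\,\epsilon_i\tQ_i^A(dT').
\end{equation}
Here a \emph{context} $\mathfrak c$ is one of two things. It may be empty, in which case $\mathfrak c\circ T'=T'$. Otherwise it consists of a tree, a vertex $x$ of depth less than $k$, and a color. Then $\mathfrak c\circ T'$ is obtained by attaching $T'$ to $x$ in that color and cutting at height $k$. The measure $\kappa$ has unit mass at the empty context. On the other contexts it is $\lambda\NN^A$ times counting measure on the vertex and the color. It does not depend on $i$, and its total mass is at most $C^k=n^{o(1)}$.

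Insert \eqref{eq:dom} into \eqref{eq:mecke} for $i=B$, and then use \eqref{eq:mecke} for each $i<B$. Since $\sum_i\chi_i\le M$ wherever $f>0$, \eqref{eq:split} gives
\begin{equation}\label{eq:close}
Y\le n^{1-\eta}\sum_{i<B}\int\chi_if\,d\NN^A+n^{-\eta+o(1)}\le n^{-\eta}M(Y_0+Y)+n^{-\eta+o(1)} .
\end{equation}
As $Y$ is finite, $Y\le n^{-\eta+o(1)}$.

By Lemmas~\ref{lem:size}(a) and~\ref{lem:tree}(a), w.h.p.\ no flagged ball is a tree that meets block $B$. A flagged ball that avoids block $B$ is also flagged in the null sample. So by Lemma~\ref{lem:cycle}, outside an event of probability $o(1)$, every flagged ball contains a cycle of $W$. This settles acyclic scans, and Lemma~\ref{lem:forest} settles the case $\mu<1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:window}]
(a) Put $u_j(\theta)=\E_1L_j^\theta$. On restricting to roots with exactly two children of color $0$, we get
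\[
u_{j+1}(\theta)\ge c_\theta u_j(\theta)^2,\qquad c_\theta=\tfrac12\lambda^2e^{-\lambda}(\rho^2e^{-\mu})^\theta .
\]
So the sequence $u_j(\theta)$ is unbounded if and only if $c_\theta u_j(\theta)>1$ for some $j$. This condition is open in $\theta$. It holds for large $\theta$, because $u_1(\theta)=\exp(\lambda(1+\rho)^\theta-\lambda-\theta\mu)$. Hence $\gamma_c<1$. For fixed $\theta>1$ it holds with $j=0$ when $\lambda$ is small, so $\gamma_c\to0$. Finally, \eqref{eq:rec} gives $u_{j+1}(2)=\exp(\mu^2u_j(2)/\lambda)$, which is unbounded exactly when $e\mu^2>\lambda$. By openness, this is equivalent to $\theta_c<2$.

(b) Taking $b=(b_1,0,\dots,0)$ gives $\gamma_\tau^*\ge\gamma_c$. For the converse, assume $B\ge3$ and put $\eta=1-\max_{1<i<B}\gamma_i>0$. Fix $1<i<B$ and $j$, and work under $\Q_B$.

Let $\mathcal T$ be the part of the tree reached from the root by at most $j$ edges of color $0$. For $u\in\mathcal T$, let $L(u)$ be the value of $L^{(B)}$ on $T_u$ when the whole tree is cut at height $j$. Let $L'(u)$ be the value of $L^{(i)}$ on $T_u$ when the whole tree is cut at height $j+1$. Let $x(u)$ be the conditional mean of $\sqrt{L'(u)}$, given $\mathcal T$ and its types.

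The subtrees attached to $u$ in the colors $1,\dots,\tau$ have law $\Q_1$, and $\E_1\sqrt{1+\rho_iL^{(i)}}\le\sqrt{1+\rho_i}$. Each of these colors therefore contributes to $x(u)$ a factor at most
\[
\xi=\exp\bigl(\lambda(\sqrt{1+\rho_i}-1-\rho_i/2)\bigr)<1 .
\]
It follows that $x(u)\le\xi^\tau e^{(\lambda+\mu)\rho_i}$ if $u$ has depth $j$. Otherwise
\[
x(u)\le\xi^\tau\prod_w\bigl(1+\sqrt{\rho_i}\,x(w)\bigr),
\]
where $w$ runs over the children of $u$ in $\mathcal T$.

Choose $c_0\in(0,1]$ such that $1+c_0\sqrt{\rho_i}\,z^{\eta/2}\le(1+\rho z)^{\eta/2}$ for all $z\ge e^{-\mu}$. This is possible because $((1+\rho z)^{\eta/2}-1)/z^{\eta/2}$ is positive and has a positive limit at infinity. Choose $\tau_0$ so that $\xi^{\tau_0}e^{(\lambda+\mu)\rho_i+\mu}\le c_0$ for every $i$ under consideration. For $\tau\ge\tau_0$, induction from depth $j$ gives $x(u)\le c_0L(u)^{\eta/2}$.

Now condition only on the shape of $\mathcal T$. Jensen's inequality gives
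\[
\E_B[\log L^{(i)}_{j+1}\mid\mathcal T]\le\eta\log L_j,\qquad\E_B[\log L_{j+1}\mid\mathcal T]\ge\log L_j,
\]
where the second bound uses $\E_B[L_j/L_{j+1}\mid\mathcal T]=1$. One more application yields
\[
Z_{j+1}(b)\ge\E_BL_j^{a},\qquad a=b_1+(1-\eta)\sum_{1<i<B}b_i .
\]
So $b\in\mathcal R_\tau$ implies $1+a\le\theta_c$. Since $\sum_ib_i\gamma_i\le a\le|b|$, we conclude that $\sum_ib_i\gamma_i/(1+|b|)\le a/(1+a)\le\gamma_c$.

(c) Expanding \eqref{eq:rec} gives $L_j=\sum_S\rho^{|S|-1}e^{-\mu|S^\circ|}$. The sum is over subtrees $S$ of color $0$ that contain the root, and $S^\circ$ is the part of $S$ at depth less than $j$. After normalization, the terms are the conditional probabilities under $\Q_B$ that $S$ is the set of vertices of type $B$. The expansion of $L_j^{(2)}$ contains the same terms multiplied by $e^{-\tau\mu|S^\circ|}$. Hence $L_j^{(2)}/L_j\ge\E_B[e^{-\tau\mu|S|}\mid\text{shape}]$, and Jensen's inequality gives
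\[
\E_B(L_j/L_j^{(2)})^{s}\le\E_Be^{s\tau\mu|S|}\qquad(s\geq0).
\]
The total size of a $\mathrm{Poisson}(\mu)$ branching process equals $l$ with probability $e^{-\mu l}(\mu l)^{l-1}/l!\le e^{-Il}/\mu$. So the vector with $b_2=s$ and all other coordinates zero lies in $\mathcal R_\tau$ whenever $s\tau\mu<I$. Optimizing over $s$ gives (c).
\end{proof}

\subsection{The window for $\Psi$-type scans}
In this subsection the trees have a single color. Write $\PP=\Q_1$, and let $\Q$ be the common law of the shape under $\Q_2$ and $\Q_3$. Given the memberships, the balls $T_0,\dots,T_\tau$ of a vertex in $G_t,\dots,G_{t-\tau}$ are independent, and Lemma~\ref{lem:tree} applies to each of them. Consider sequences of trees with at most $M$ vertices each. Up to a factor $1+o(1)$, their laws under $H_A$ for the three blocks are the images under $\mathsf K^A\otimes(\mathsf K^0)^{\otimes\tau}$ of
\[
\Pi_1=\PP\otimes\PP^{\otimes\tau},\qquad\Pi_2=\Q\otimes\Q^{\otimes\tau},\qquad\Pi_3=\Q\otimes\PP^{\otimes\tau}.
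\]
Under $H_0$, $\mathsf K^A$ is replaced by $\mathsf K^0$, and block $3$ counts as block $1$. We also note that
\begin{equation}\label{eq:g}
g=\gamma-(\theta_c-1)(1-\gamma),\qquad\theta_c-1=\frac{\gamma_c}{1-\gamma_c}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:psi}(a)]
For $j,K\ge1$, put $\Lambda_{j,K}(b)=\log\E_1[L_j^{-b};\,|T|\le K]$, where $T$ is cut at height $j$. As $K\to\infty$, this increases to $\log\E_1L_j^{-b}$. That in turn increases to $\Lambda(b)$, because $L_j$ is a martingale. All these functions are continuous on $[0,\infty)$, so by Dini's theorem both limits are uniform on compact sets.

Since $\sigma>\sigma_*$ and $g>0$, we have $b(\gamma_2-\gamma)-\sigma\Lambda(b)<g$ for all $b\ge0$. Large values of $b$ are controlled uniformly in $j$ and $K$: a childless root gives $\Lambda_{j,K}(b)\ge b\mu-\lambda$, and $\sigma\mu>\gamma_2-\gamma$ by \eqref{eq:sigma}. So there are $\eta>0$, $j$ and $K$ with
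\[
\sup_{b\ge0}\{b(\gamma_2-\gamma+\eta)-\sigma\Lambda_{j,K}(b)\}\le g-\eta .
\]
Let $\mathcal F$ be the event that $T_1,\dots,T_\tau$, cut at height $j$, each have at most $K$ vertices, and that
\[
-\sum_{s=1}^\tau\log L_j(T_s)\ge\tau(\gamma_2-\gamma+\eta)/\sigma .
\]
Cram\'er's theorem \cite[\S~2.2]{dz}, applied conditionally on the size restriction, gives the first of the following bounds, and the definition of $\mathcal F$ gives the second:
\[
\PP^{\otimes\tau}(\mathcal F)\ge n^{-g+\eta-o(1)},\qquad\Q^{\otimes\tau}(\mathcal F)\le n^{-(\gamma_2-\gamma+\eta)+o(1)}\PP^{\otimes\tau}(\mathcal F).
\]

Next apply Lemma~\ref{lem:witness} to the model with no chatty block and window $0$. Use $\gamma'\in(\gamma_c,1)$ and $\alpha=(1-\gamma+\eta')/(1-\gamma')$, and take $\Delta$ large enough for the value of $\zeta_0$ in the present model. By \eqref{eq:g}, we can choose $\gamma'$ and $\eta'\in(0,\eta/2)$ so that $\alpha\gamma'<\gamma-g+\eta/2$. For the resulting set $\mathcal E$, put $A=m\Pi_3(\mathcal E\times\mathcal F)$. Then
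\[
A\ge n^{\eta/2-o(1)},\qquad n\Pi_1(\mathcal E\times\mathcal F)+n_2\Pi_2(\mathcal E\times\mathcal F)\le n^{-\eta'+o(1)}A .
\]
Flag each vertex whose data lie in $\mathcal E\times\mathcal F$ with probability $n^{\eta'/2}/A$. By Lemma~\ref{lem:tree}, the expected number of flags under $H_0$ tends to $0$. Under $H_A$, the expected number of flags in block $3$ is $(1+o(1))n^{\eta'/2}$, so by Lemma~\ref{lem:var} there is one w.h.p.

Finally, apply Lemma~\ref{lem:cycle} to each pair $G_t,G_{t-s}$. It shows that w.h.p.\ no vertex of block $3$ has a cycle in a past $k$-ball. We may therefore discard all vertices that have one, which makes the scan acyclic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:psi}(b)]
We may assume that the window equals $\tau$. Since $\sigma<\sigma_*$, there is $b>0$ with $g+\sigma\Lambda(b)<b(\gamma_2-\gamma)$. By \eqref{eq:g}, we can choose $\eta>0$, and $\theta\ge1$ with $\sup_j\E_1L_j^\theta<\infty$, such that $m/n_2\le n^{-\eta}$ for large $n$ and
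\[
\gamma-(\theta-1)(1-\gamma-\eta)+\sigma\Lambda(b)-b(\gamma_2-\gamma-\eta)<-\eta .
\]
Let $\nu$ be the restriction of $m\Pi_3$ to the event
\[
L_k(T_0)>\frac{n^{1-\eta}}m\qquad\text{and}\qquad\prod_{s=1}^\tau L_k(T_s)^{-1}>\frac{n^{-\eta}n_2}m .
\]
The two conditions are independent. Markov's inequality, with exponents $\theta-1$ and $b$, shows that $\nu$ has mass $O(n^{-\eta})$. By construction,
\begin{equation}\label{eq:root}
m\Pi_3\le n^{-\eta}(n\Pi_1+n_2\Pi_2)+\nu,
\end{equation}
and this inequality is preserved by $\mathsf K^A\otimes(\mathsf K^0)^{\otimes\tau}$.

We now follow the proof of Theorem~\ref{thm:phi}(b). The measures $\NN^H$ are formed from the laws of the whole sequence $(T_0,\dots,T_\tau)$. The function $f$ is $\phi$ restricted to sequences in which each tree has at most $M$ vertices, and $\chi_i$ counts founders in $T_0$. A nonempty context now includes the past trees, whose law depends only on the type of the root. As before, $Y_0\le n^{o(1)}$, and \eqref{eq:split} and \eqref{eq:mecke} hold.

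For the empty context we use \eqref{eq:root}. For any other context we use the fact that $\tQ_3^A$ and $\tQ_2^A$ agree on shapes, by \eqref{eq:kernel}, so that $m\tQ^A_3\le n^{-\eta}n_2\tQ_2^A$. These two bounds give \eqref{eq:close}, and hence $Y\to0$.

Thus w.h.p.\ there is no flagged vertex whose balls are all trees and whose present ball meets block $3$. A flagged vertex whose present ball avoids block $3$ is also flagged in the null sample. Apply Lemma~\ref{lem:cycle} to the $O(\log n)$ pairs $G_t,G_{t-s}$. Outside an event of probability $o(1)$, every flagged vertex then has a cycle of $W$ in its present ball. This settles acyclic scans, and Lemma~\ref{lem:forest} settles the case $\mu<1$.
\end{proof}

\end{document}
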